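\documentclass[a4paper,reqno,10pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\SSI}{\operatorname{SSI}}
\newcommand{\BZI}{\operatorname{BZI}}
\newcommand{\Js}{\operatorname{Js}}
\newcommand{\PGI}{\operatorname{PGI}}
\newcommand{\DP}{\operatorname{DP}}
\newcommand{\Nuc}{\operatorname{Nuc}}
\newcommand{\MSRI}{\operatorname{MSRI}}
\newcommand{\AWI}{\operatorname{AWI}}
\newcommand{\ARI}{\operatorname{ARI}}

\begin{document}
\title{Approximating the power of the largest player}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study additive approximations of power in weighted games whose weights are given in binary. The main result
applies to every power index that gives each winning coalition of a constant-sum weighted game at least half of
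the power. This includes the nucleolus and all representation-compatible indices. If all relative weights of such
a game are at most $\Delta$, then the power of the largest player is within $4\Delta$ of her relative weight. We
prove that error $\gamma\Delta$ is NP-hard to achieve, for a very small absolute constant $\gamma>0$. Assuming
$\mathsf{P}\neq\mathsf{NP}$, we then classify the nine indices that Kurz divided into two classes by the largest
possible power below one. Three have a fully polynomial approximation scheme, and they form exactly one of his
classes. Two more have a polynomial scheme, and four have none. For the nucleolus of an arbitrary player, the best
error attainable in polynomial time is exactly $\frac14$.
\end{abstract}

\maketitle

\section{Introduction}
\noindent
Suppose that a company has one shareholder with $40\%$ and four with $15\%$ each, and that it decides by simple
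majority. The Shapley-Shubik, Penrose-Banzhaf, and Johnston indices give the large shareholder a power of
$\frac35$, $\frac7{11}$, and $\frac45$. The Public Good index, the Deegan-Packel index, and the nucleolus give her
$\frac13$, $\frac25$, and $\frac37$. Kurz \cite{kurz_largest} showed that this split is systematic. For the first
three indices the largest possible power below $1$ tends to $1$ as the number of players grows. For the other
three, and for three indices that average over the representations of a game, it tends to $\frac12$. He suggested
this ``hole'' in the range of an index as a criterion for choosing between indices.

Whoever chooses an index also has to evaluate it, at least for the largest player and at least approximately.
We determine for which of the nine indices this is possible, and the same two classes reappear. Unless
$\mathsf{P}\neq\mathsf{NP}$ fails, a fully polynomial approximation scheme exists exactly for the three indices
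without a hole (Theorem~\ref{thm_summary}).

The main step is an impossibility theorem that does not depend on the formula of an index. In our example the four
small shareholders can outvote the large one, so one may ask that together they hold at least half of the power.
Call an index \emph{majoritarian} if every winning coalition of a constant-sum weighted game gets at least half.
The nucleolus is majoritarian, and so is every index whose values can serve as voting weights for the game. We
show that, unless $\mathsf{P}=\mathsf{NP}$, \emph{no majoritarian index has a polynomial approximation scheme},
even for the largest player. More precisely, on constant-sum games with relative weights at most $\Delta$, no
polynomial algorithm improves on the worst-case error of the weights themselves by more than an absolute constant
factor (Proposition~\ref{prop_weights} and Theorem~\ref{thm_main}). The threshold of one half cannot be lowered
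(Proposition~\ref{prop_sharp}). For the nucleolus of an arbitrary player in an arbitrary weighted game, Kurz's
bound turns out to be an optimal approximation algorithm (Theorem~\ref{thm_nuc}).

Exact computation of the classical indices is known to be hard \cite{deng,matsui,prasad}, while sampling gives
additive approximations of the Shapley-Shubik and the non-normalized Banzhaf index \cite{bachrach}. Elkind et al.\
\cite{elkind} showed that it is NP-hard to decide whether a nucleolus payoff is zero. This excludes multiplicative
approximations, but not additive ones, which were proposed for study in \cite{elkind_pasechnik}. A
pseudo-polynomial algorithm is given in \cite{pashkovich}. Representation-compatible indices were developed in
\cite{freixas,kaniovski}. We know of no earlier hardness theorem for this class as a whole.

Our algorithms adapt known methods for counting knapsack solutions \cite{gopalan} and for listing minimal winning
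coalitions \cite{matsui}. The main proof uses two earlier ideas. An index must give the same answer on two distant
representations of one game, which was exploited in \cite{kurz_weights,kurz_diameter}. Coalitions at the quota can
force the weights through ill-conditioned linear equations, as in \cite{alon,hastad}. The new ingredient is a
gadget of constant size that doubles the difference between two forced relative quotas.

\section{Preliminaries}
\noindent
Let $N=\{1,\dots,n\}$ be the set of players, and write $x(S)=\sum_{i\in S}x_i$. In the \emph{weighted game}
$v=[q;w_1,\dots,w_n]$, where $w_i\ge0$ and $0<q\le w(N)$, a coalition $S\subseteq N$ is \emph{winning} if
$w(S)\ge q$ and \emph{losing} otherwise. Two games are equal if they have the same winning coalitions. The
\emph{relative weights} are $\bar w=w/w(N)$, and a \emph{largest player} is one of maximum weight. A member of a
winning coalition is \emph{critical} if the coalition loses without her. A winning coalition is \emph{minimal} if
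all its members are critical. A \emph{veto player} belongs to every winning coalition. The game is
\emph{constant-sum} if exactly one of $S$ and $N\setminus S$ wins, for each $S$.

A \emph{distribution} is a vector $x\in\mathbb{R}^n_{\ge0}$ with $x(N)=1$. A \emph{power index} $p$ assigns a
distribution $p(v)$ to each weighted game. It depends on the game only, not on the chosen weights. The
\emph{Shapley-Shubik index} is
$$
  \SSI_i(v)=\frac1n\sum_{c=0}^{n-1}\binom{n-1}{c}^{-1}
  \#\{S\subseteq N\setminus\{i\}: |S|=c,\ q-w_i\le w(S)<q\}.
$$
The next four indices are normalized scores. For the \emph{Penrose-Banzhaf index} $\BZI$, each winning coalition
gives one point to each critical member. For the \emph{Johnston index} $\Js$, its critical members, if any, share
one point equally. Using only minimal winning coalitions gives the \emph{Public Good index} $\PGI$ and the
\emph{Deegan-Packel index} $\DP$, respectively.

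The \emph{nucleolus} $\Nuc(v)$ is the distribution that lexicographically minimizes the decreasingly ordered
excesses $v(S)-x(S)$, where $v(S)$ is $1$ for winning and $0$ for losing coalitions
\cite{kurz_largest,schmeidler}. In particular, it maximizes
$$
  \mu(x)=\min\{x(S): S\text{ is winning}\}
$$
over all distributions. The \emph{minimum sum representation index} $\MSRI$, the \emph{average weight index}
$\AWI$, and the \emph{average representation index} $\ARI$ are averages of relative weights. They are taken over
the integer representations of minimum weight sum, over all normalized weight vectors of $v$, and over all
normalized pairs of quota and weights of $v$, respectively.

For a constant-sum weighted game $v$ let $\mathcal{P}(v)$ be the polytope of all distributions with
$\mu(x)\ge\frac12$. An index is \emph{majoritarian} if $p(v)\in\mathcal{P}(v)$ for all such $v$. Every
representation of such a game has $\mu(\bar w)>\frac12$. Hence $\MSRI$, $\AWI$, $\ARI$, and $\Nuc$ are
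majoritarian; for the nucleolus this goes back to Peleg \cite{peleg}. The same holds for every
\emph{representation-compatible} index, i.e., one for which $p(v)$ is always a weight vector of $v$.

Games are given by integers in binary, and all errors are additive. A \emph{PTAS} achieves each fixed error
$\varepsilon>0$ in polynomial time. An \emph{FPTAS} does so in time polynomial in the input length and
$1/\varepsilon$. NP-hardness refers to Turing reductions. We reduce from \textsc{Subset Sum}: given positive
integers $a_1,\dots,a_m$ and $t\le\sum_i a_i$, do some of the $a_i$ sum to $t$?

The reductions have to keep track of ties. A \emph{system} $(Q;w)$ consists of positive rational weights on a set
$M$ of at least two players and a rational quota $0<Q<w(M)$. Its \emph{relative quota} is $Q/w(M)$, and it is
\emph{normalized} if $w(M)=1$. A coalition $S$ is \emph{tight} if $w(S)=Q$. Two systems on $M$ are
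\emph{equivalent} if, for each $S$, the sign ($+$, $0$, or $-$) of $w(S)-Q$ is the same in both. A system is
\emph{rigid} if every $x\in\mathbb{R}^M$ for which $x(S)$ is constant on the tight coalitions is a multiple of
$w$. In that case the incidence vectors of the tight coalitions span $\mathbb{R}^M$, because $Q\neq0$. Scaling a
system affects neither equivalence nor rigidity.

\section{Results}
\noindent
We begin with the indices without a hole. The following variant of the counting algorithm of \cite{gopalan} is
proved for completeness.

\begin{lemma}
  \label{lem_count}
  Let non-negative integer weights $w$, a set $I\subseteq N$, integers $c,\theta$, and $\eta\in(0,1)$ be given.
  Let $X$ be the number of coalitions with $|S\cap I|=c$ and $w(S)\le\theta$. A number in $[(1-\eta)X,X]$ can be
  computed in time polynomial in the input length and $1/\eta$. The same holds with $w(S)\ge\theta$.
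\end{lemma}
\begin{proof}
  Let $F_{j,c}(\theta)$ be the corresponding count among the subsets of $\{1,\dots,j\}$. Then
  $F_{j,c}(\theta)=F_{j-1,c}(\theta)+F_{j-1,c'}(\theta-w_j)$, where $c'=c-1$ if $j\in I$ and $c'=c$ otherwise.
  Run this recursion, and after each step round all values down to their $\beta$ leading binary digits. Here
  $\beta$ is minimal with $2^{\beta-1}\ge n/\eta$. The rounded functions are non-decreasing in $\theta$ and take
  $O(n2^\beta)$ values, so they can be stored by their breakpoints. Each of the $n$ steps loses at most a fraction
  $\eta/n$. Taking complements gives the last statement.
\end{proof}

\begin{theorem}
  \label{thm_easy}
  For $p\in\{\SSI,\BZI,\Js\}$, the vector $p(v)$ of a weighted game can be computed with
  $\Vert\cdot\Vert_1$-error $\varepsilon$ in deterministic time polynomial in the input length and
  $1/\varepsilon$.
\end{theorem}
\begin{proof}
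  Each count in the formula for $\SSI_i$ is a difference of two counts from Lemma~\ref{lem_count}, both at most
  $\binom{n-1}{c}$. So we obtain $\SSI_i(v)$ with error at most $\eta$, and $\eta=\varepsilon/n$ suffices.

  For the other two indices let $W$ and $L$ be the numbers of winning and losing coalitions, and put
  $m=\min\{W,L\}$. A set of at most half of the vertices of a cube has at least as many outgoing edges as
  vertices, see \cite{hart}. Hence the Penrose-Banzhaf scores sum to at least $m$, and the Johnston scores to at
  least $m/n$.

  Assume $w_1\ge\dots\ge w_n$ and put $w_{n+1}=0$. The critical members of a winning coalition form an initial
  segment of it. For $i\le j<j'\le n+1$ and $1\le c\le n$, let $\mathcal{F}$ consist of the coalitions $S$ with
  $i,j\in S$ and $|S\cap\{1,\dots,j\}|=c$ in which $j'$ is the next member after $j$. The value $j'=n+1$ means
  that there is none. A coalition $S\in\mathcal{F}$ is winning with last critical member $j$ exactly if
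  $q+w_{j'}\le w(S)<q+w_j$. The score of $i$ is the sum of the numbers of these coalitions over $c,j,j'$, with
  coefficients $1$ or $1/c$.

  Each of these numbers is the difference of the counts for $w(S)\ge q+w_{j'}$ and $w(S)\ge q+w_j$ in
  $\mathcal{F}$, which are at most $W$. It is also the difference of the counts for $w(S)<q+w_j$ and
  $w(S)<q+w_{j'}$. These are at most $L$, since $S\setminus\{j\}$ is then losing. By estimating $W$ and $L$ within
  a factor of $2$, we can choose a version whose counts are at most $2m$. Lemma~\ref{lem_count} applies after
  deleting the players whose membership is prescribed. This gives the score vector with
  $\Vert\cdot\Vert_1$-error at most $2\eta mn^4$. After replacing negative entries by zero and normalizing, the
  error is at most $4\eta n^5$.
\end{proof}

The two indices based on minimal winning coalitions take an intermediate position.

\begin{theorem}
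  \label{thm_pgi}
  For $p\in\{\PGI,\DP\}$, the power of any player of a weighted game can be computed with error
  $\varepsilon\in(0,1)$ in $n^{O(1/\varepsilon)}$ arithmetic operations. There is no FPTAS for the power of the
  largest player, unless $\mathsf{P}=\mathsf{NP}$.
\end{theorem}
\begin{proof}
  Let $\sigma$ be the average of $1/|S|$ over the minimal winning coalitions. Then $\DP_i(v)\le\sigma$. Also
  $\PGI_i(v)\le\sigma$, since $\PGI_i(v)$ is at most the reciprocal of the average of $|S|$.

  Branch on the players in order of decreasing weight. End a branch when the quota is reached, and discard it when
  the quota can no longer be reached. This lists the minimal winning coalitions with polynomial delay. Put
  $h=\lceil2/\varepsilon\rceil$. If there are at most $h(n+1)^h$ of them, we compute $p(v)$ exactly. Otherwise at
  most a fraction $1/h$ of them have at most $h$ members. Then $\sigma\le2/h\le\varepsilon$, and we output $0$.

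  For the second statement we decide whether exactly $k$ of the numbers $a_i$ sum to $t$, where $k<m$. This is
  NP-hard. Put $A=1+t+\sum_i a_i$, $b_i=A+a_i$, $T=kA+t$, and $\ell=4(m+2)$. Then $b(S)=T$ holds exactly for the
  solutions $S$, and any $k+1$ of the $b_i$ sum to more than $T$. Take $m$ players with weights $(2\ell+1)b_i$ and
  $2\ell$ players of weight $1$. Add a largest player, called $1$, whose weight $Z$ equals the total weight of the
  others. Let the quota be $Z+(2\ell+1)T+\ell$. A coalition wins exactly if it contains player~$1$ and either has
  $b$-sum above $T$, or has $b$-sum $T$ and at least $\ell$ players of weight $1$.

  If there is no solution, every minimal winning coalition contains player~$1$ and has at most $k+2$ members. So
  $p_1(v)\ge\frac1{k+2}$. If there is a solution, at least $\binom{2\ell}{\ell}\ge2^\ell$ minimal winning
  coalitions contain $\ell$ players of weight $1$, and there are at most $2^m$ others. So
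  $p_1(v)\le\frac1\ell+2^{m-\ell}\le\frac2\ell\le\frac1{2(k+2)}$. An error of $\frac1{5(k+2)}$ separates the two
  cases.
\end{proof}

For the remaining indices we need a version of \textsc{Subset Sum} in which one solution creates enough tight
coalitions to determine all weights. The next observation will be used twice.

\begin{lemma}
  \label{lem_digits}
  Let $G\ge1$ and $c_j,d_i,e_i$ be integers with $\sum_j|c_j|+\sum_i|d_i|<2^G$ and
  $$
    \sum_{j=0}^{k}c_j2^{2Gj}+\sum_{i=1}^{\ell}d_i2^{e_i}=0.
  $$
  Then at most $\ell$ of the $c_j$ are non-zero.
\end{lemma}
\begin{proof}
  Each $e_i$ has distance less than $G$ from at most one of the numbers $2Gj$. If the claim fails, there is
  therefore a $j$ with $c_j\neq0$ and $|e_i-2Gj|\ge G$ for all $i$. Divide the equation by $2^{2Gj}$. The terms
  with larger exponents become multiples of $2^G$. The sum of those with smaller exponents has absolute value less
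  than $1$. It must be an integer, so it is zero. Hence $2^G$ divides $c_j$, a contradiction.
\end{proof}

\begin{lemma}
  \label{lem_base}
  Fix an integer $h\ge16$. From an instance of \textsc{Subset Sum} one can construct in polynomial time positive
  integer weights $w$ on a set $M$ and a positive integer $Q$ such that:
  \begin{enumerate}
    \item[(a)] there are $h$ players of a common weight $H$, where $16H>Q+1$;
    \item[(b)] if there is no solution, then no coalition has weight $Q$ or $Q+1$;
    \item[(c)] if there is a solution, then $(Q;w)$ and $(Q+1;w)$ are both rigid.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Put $A=\sum_i a_i$ and let $G$ be minimal with $2^G>11A$. Set
  $$
    B=2^{2G},\qquad H=B^5,\qquad \tau=t(B+B^2+B^3+B^4),\qquad Q=15H+\tau.
  $$
  Let $V$ consist of the powers of two below $H$, including $1$, and the non-zero numbers $(a_i\bmod2^e)B^j$ with
  $e\ge1$ and $1\le j\le4$. Every element of $V$ is less than $H$ and has the form $d2^e$ with $1\le d\le A$.
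  Every element other than $1$ is a sum of two elements: halve it if it is a power of two, and split off its
  leading binary digit otherwise.

  There are three kinds of players. The \emph{light} players have the weights $1$ and $a_iB^j$, where
  $1\le i\le m$ and $1\le j\le4$. The $h$ \emph{standard} players have weight $H$. For each $\lambda\in V$ there
  are two players of weight $4H+\lambda$ with \emph{label} $\lambda$, and two of weight $5H-\lambda$ with label
  $-\lambda$. Statement (a) holds because $\tau+1<H$.

  Suppose that a coalition has weight $Q+b$ with $b\in\{0,1\}$. It contains at most three labeled players.
  Subtracting $Q+b$ from its weight gives
  $$
    c_0+c_1B+\dots+c_5B^5+(\text{the sum of at most three labels})=0.
  $$
  Here $|c_0|\le1$, and for $1\le j\le4$ we have $c_j=a(S_j)-t$ for some index set $S_j$. The first five terms
  together, and each label, have absolute value below $H$, so $|c_5|\le3$. The absolute values of all coefficients
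  sum to at most $7A+4<2^G$. By Lemma~\ref{lem_digits} one of $c_1,\dots,c_4$ vanishes. This proves (b).

  Now let there be a solution, and fix $b\in\{0,1\}$. Some set $S_0$ of light players has weight $\tau+b$. Let $x$
  be constant on the coalitions of weight $Q+b$. Any $15$ standard players complete $S_0$ to such a coalition, so
  $x$ is constant on the standard players. After subtracting a multiple of $w$, it is zero on them. We have to show
  $x=0$.

  Let $T$ be a set of at most three labeled players whose weight is a multiple of $H$. Standard players complete
  $S_0\cup T$ to a tight coalition, so $x(T)=0$. Pairs with opposite labels show that all players with label
  $\lambda$ have a common value $f(\lambda)$, and that $f(-\lambda)=-f(\lambda)$. The triples
  $\lambda,\lambda',-(\lambda+\lambda')$ give $f(\lambda)=\lambda f(1)$ on $V$ by induction. The two players with
  label $H/2$ then give $f(1)=0$.

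  Finally, consider a light player $i$, whose weight $\lambda$ lies in $V$. If $i\in S_0$, replace her by a player
  with label $\lambda$ and add $11$ standard players. If $i\notin S_0$, add her, a player with label $-\lambda$,
  and $10$ standard players to $S_0$. The result is tight in both cases, so $x_i=0$.
\end{proof}

If a game has veto players, the nucleolus divides the power equally among them. Otherwise
$\Nuc_i(v)\le\frac12$ for all $i$, see \cite[Proposition 1 and Theorem 5]{kurz_largest}. Veto players are easy to
find, so answering $\frac14$ in the second case has error at most $\frac14$. This cannot be improved.

\begin{theorem}
  \label{thm_nuc}
  For each $\varepsilon>0$ it is NP-hard to distinguish weighted games in which the second largest player has
  nucleolus power $\frac12$ from those in which she has at most $\varepsilon$. Hence every fixed error below
  $\frac14$ is NP-hard to achieve.
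\end{theorem}
\begin{proof}
  Apply Lemma~\ref{lem_base} with $h=16k$, where $k\ge\max\{2,1/\varepsilon\}$, and put $Y=w(M)>2Q+1$. Add players
  $1$ and $2$ with weights $2Y-Q$ and $Y+Q+1$, and take the quota $2Y$. They are the largest and the second largest
  player. For $S\subseteq M$, the coalition $S$ loses and $S\cup\{1,2\}$ wins. Moreover, $S\cup\{1\}$ wins exactly
  if $w(S)\ge Q$, and its complement wins exactly if $w(S)\le Q+1$. Let $x$ be the nucleolus. The distribution
  $z=(\frac12,\frac12,0,\dots,0)$ shows $\mu(x)\ge\frac12$.

  Suppose that there is a solution. If $S,T\subseteq M$ have weights in $\{Q,Q+1\}$, then $S\cup\{1\}$ and
  $(M\setminus T)\cup\{2\}$ win. Adding their payoffs gives $1+x(S)-x(T)\ge1$. So $x(S)$ is the same for all such
  $S$. By rigidity $x=\lambda w$ on $M$. Both weights occur, so $\lambda Q=\lambda(Q+1)$ and $\lambda=0$. As
  $M\cup\{1\}$ and $M\cup\{2\}$ win, we get $x=z$.

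  Suppose that there is no solution. Then the game is constant-sum, so $\mu(x)>\frac12$. We have $x_2>0$, since
  otherwise the winning coalitions $\{1,2\}$ and $M\cup\{2\}$ would have payoffs summing to $1$. Likewise $x_1>0$.
  Hence $x'=x+\theta(x-z)$ is a distribution for small $\theta>0$. It gives at least
  $\mu(x)+\theta(\mu(x)-\frac12)$ to each winning coalition containing exactly one of the players $1$ and $2$. If
  $x_1+x_2>\mu(x)$, then $\mu(x')>\mu(x)$ for small $\theta$, which is impossible. Thus $x_1+x_2=\mu(x)$, and so
  $x_2\le x(S)$ for every $S\subseteq M$ with $w(S)\ge Q$. The standard players form $k$ disjoint coalitions of
  this kind, which gives $x_2\le1/k$.
\end{proof}

We turn to arbitrary majoritarian indices. The benchmark is a bound of the kind proved in
\cite{kurz_weights,kurz_diameter,kurz_napel_nohn}. We include the short argument for our case.

\begin{proposition}
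  \label{prop_weights}
  If $v$ is a constant-sum weighted game with relative weights at most $\Delta$, then
  $|x_i-\bar w_i|\le\frac12\Vert x-\bar w\Vert_1\le4\Delta$ for all $x\in\mathcal{P}(v)$ and all $i$.
\end{proposition}
\begin{proof}
  We may assume $\Delta\le\frac14$. Order the players of positive weight by increasing $x_i/\bar w_i$. Let
  $\varphi$ interpolate linearly between the points $(\bar w(S),\bar w(S)-x(S))$, where $S$ runs over the initial
  segments. Then $\varphi$ is concave and non-negative on $[0,1]$, with maximum $\frac12\Vert x-\bar w\Vert_1$.
  The shortest winning segment has a relative weight $s\in(\frac12,\frac12+\Delta)$. Therefore
  $\frac14\max\varphi\le(1-s)\max\varphi\le\varphi(s)\le s-\frac12\le\Delta$.
\end{proof}

For the lower bound we will construct two representations. If the \textsc{Subset Sum} instance has no solution,
they describe the same game. If it has one, the polytopes $\mathcal{P}$ of the two games are far apart.
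Lemma~\ref{lem_base} provides two systems that are equivalent in the first case and rigid in the second, but their
relative quotas are exponentially close. We separate them by adding players.

\begin{lemma}
  \label{lem_extend}
  For $b\in\{0,1\}$ let $(\rho_b;w^b)$ be normalized systems on $M$. Extend them to systems $(Q;w^b)$ on a disjoint
  union $M\cup M'$, and put $r_b(T)=Q-w^b(T)$ for $T\subseteq M'$.
  \begin{enumerate}
    \item[(a)] Suppose that for each $T$ the numbers $r_0(T),r_1(T)$ are both negative, or both exceed $1$, or have
    the form $z+e\rho_b$ with $z\in\mathbb{Z}$ and $e\in\{-1,0,1\}$ independent of $b$. If the old systems are
    equivalent, then so are the new ones.
    \item[(b)] Fix $b$, let $(\rho_b;w^b)$ be rigid, and let $x(S)=0$ for all tight coalitions of its extension. If
    $r_b(T)=1$, $x(T)=0$, and $r_b(T')=\rho_b$, then $x$ is zero on $M$ and $x(T')=0$.
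  \end{enumerate}
\end{lemma}
\begin{proof}
  For (a) we compare $w^b(S)\in[0,1]$ with $r_b(T)$, where $S\subseteq M$. Only the values $0$, $1$, $\rho_b$, and
  $1-\rho_b$ of $r_b(T)$ need attention. For $0$ and $1$ the outcome depends only on whether $S=\emptyset$ or
  $S=M$. For $\rho_b$ and $1-\rho_b$, apply the old equivalence to $S$ and to $M\setminus S$.

  In (b), the coalition $M\cup T$ is tight, so $x(M)=0$. For each old tight coalition $S$ we have $x(S)=-x(T')$. By
  rigidity $x$ is a multiple of $w^b$ on $M$. Hence it is zero there, and $x(T')=0$.
\end{proof}

From now on let $\delta=2^{-82}$. The next lemma is the central construction. A chain of players of comparable
weights repeatedly doubles a number modulo $U$. So a perturbation grows exponentially along the chain, while the
total weight grows only linearly.

\begin{lemma}
  \label{lem_amplify}
  Let $(\rho_0;w^0)$ and $(\rho_1;w^1)$ be normalized systems on $M$ with $|\rho_0-\rho_1|\le\delta$. In polynomial
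  time one can add a constant number of players and obtain two systems such that:
  \begin{enumerate}
    \item[(a)] if the old systems are equivalent, then so are the new ones;
    \item[(b)] if the old systems are rigid, then so are the new ones;
    \item[(c)] the new relative quotas differ by at least $2|\rho_0-\rho_1|$;
    \item[(d)] if an old system can be scaled to integers with weight sum $Y$, then the new one can be scaled to
    integers with weight sum $O(Y)$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Put
  $$
    U=2^{40},\qquad B=2^{320},\qquad R=1+B+B^2+B^3,\qquad K=2^{1040},
  $$
  so that $2^{79}<K/R<2^{80}$. The \emph{labels} are the $2164$ vectors
  $$
    \pm(2^j,0)\quad(0\le j\le1040),\qquad \pm(1+B,0),\qquad \pm(0,2^j)\quad(0\le j<40).
  $$
  Let $\Sigma$ be the set of sums of at most three labels, with repetitions allowed. Then $|\Sigma|\le2165^3$, and
  $|k|\le3K$ for all $(k,c)\in\Sigma$. Call $(k,c)\in\Sigma$ \emph{stray} if $k\notin\{0,R,-R\}$.

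  \emph{Stray sums.} We claim that $d=R/\gcd(k,R)$ exceeds $U$ for every stray $(k,c)$. Otherwise $dk=mR$ with
  $d\le U$ and an integer $m$ satisfying $0<|m|<3\cdot2^{120}$. Write $k$ as $j(1+B)$ plus at most $3-|j|$ signed
  powers of two. Then
  $$
    (dj-m)+(dj-m)B-mB^2-mB^3+\sum_i\pm d\,2^{e_i}=0.
  $$
  By Lemma~\ref{lem_digits} with $G=160$, at most $3-|j|$ of the first four coefficients are non-zero. Since
  $m\neq0$, this forces $m=dj$ and $|j|\le1$. So $k=jR$, a contradiction.

  For $u\in\{0,\dots,R-1\}$ put
  $$
    g_b=\frac{\rho_b+uU}{R}.
  $$
  As $u$ varies, $kg_0+c$ is uniformly distributed modulo $U$ over $d$ equally spaced points. For a stray $(k,c)$,
  the fraction of $u$ for which it is within distance $2$ of $U\mathbb{Z}$ is thus at most $4/U+1/d<5/U$. We have
  $5\cdot2165^3<U$. So among the constantly many candidates we find a $u$ with
  \begin{equation}
    \label{eq_far}
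    \operatorname{dist}(kg_0+c,U\mathbb{Z})>2\qquad\text{for all stray }(k,c).
  \end{equation}
  Moreover,
  \begin{equation}
    \label{eq_shift}
    |kg_0-kg_1|\le3K\delta/R<1\qquad\text{for all }(k,c)\in\Sigma.
  \end{equation}

  \emph{The new players.} Add $16$ standard players of weight $U$, two players for each label, and a third player
  for the label $(K,0)$. In system $b$, a player with label $(k,c)$ has weight $kg_b+c+z_{k,c}U$. The integer
  $z_{k,c}$ is chosen so that this weight lies in $(4U,5U)$ for both values of $b$. This is clearly possible if
  $k=0$. Every other label is stray, so it is possible by \eqref{eq_far} and \eqref{eq_shift}. The old players keep
  their weights, and the quota is $15U$.

  \emph{Equivalence.} Let $T$ be a set of new players. If it has at least four labeled members, then $r_0(T)$ and
  $r_1(T)$ are negative. Otherwise their labels sum to some $(k,c)\in\Sigma$, and $r_b(T)=zU-kg_b-c$ with an
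  integer $z$ independent of $b$. If $k=eR$ with $e\in\{-1,0,1\}$, this is a fixed integer minus $e\rho_b$. If
  $(k,c)$ is stray, then $|r_0(T)|>2$ and $|r_0(T)-r_1(T)|<1$. So Lemma~\ref{lem_extend}(a) applies.

  \emph{Rigidity.} Fix $b$ and let $x$ be constant on the new tight coalitions. Any $15$ standard players are
  tight. After subtracting a multiple of the weights, $x$ is therefore zero on the standard players, and the
  constant is zero. If at most three labeled players have a total weight divisible by $U$, then standard players
  complete them to a tight coalition, so their $x$-values sum to zero.

  Pairs with opposite labels, and triples of labels with sum zero, now show that there are numbers $\alpha,\beta$
  such that each player with label $(k,c)$ has the value $k\alpha+c\beta$. The two players with label $(0,U/2)$
  give $\beta=0$. Let $T$ consist of a player with label $(0,-1)$ and ten standard players. Then $r_b(T)=1$ and
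  $x(T)=0$. Three players with the labels $-(1+B,0)$, $-(B^2,0)$, and $-(B^3,0)$ have a total weight below $15U$
  that is congruent to $-Rg_b\equiv-\rho_b$ modulo $U$. Adding standard players gives a set $T'$ with
  $r_b(T')=\rho_b$ and $x(T')=-R\alpha$. By Lemma~\ref{lem_extend}(b), $\alpha=0$ and $x=0$.

  \emph{The relative quotas.} Two players with opposite labels have total weight $9U$. So the total weight $Y_b$ of
  system $b$ is $1+16U+2164\cdot9U$ plus the weight of one player with label $(K,0)$. Hence $Y_b<2^{15}U$ and
  $|Y_0-Y_1|=\frac KR|\rho_0-\rho_1|$. It follows that
  $$
    \left|\frac{15U}{Y_0}-\frac{15U}{Y_1}\right|\ge\frac{15\cdot2^{79}}{2^{30}U}\,|\rho_0-\rho_1|
    \ge2|\rho_0-\rho_1|.
  $$
  For (d), multiply the new system by $RY$.
\end{proof}

It remains to turn a system into a game. We do this by breaking ties with a very small margin.

\begin{lemma}
  \label{lem_ties}
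  Let $(\frac12;y)$ be a normalized system on a set $M$ of $m$ players. In polynomial time one can construct a
  constant-sum weighted game $v$ on a set $M\cup D$ such that:
  \begin{enumerate}
    \item[(a)] the weights on $M$ are proportional to $y$ and exceed all weights on $D$;
    \item[(b)] equivalent systems give the same game;
    \item[(c)] if the system is rigid, then $|x_i-y_i|\le4/m$ for all $x\in\mathcal{P}(v)$ and $i\in M$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Put $J=m^2$ and $\theta=2^{-J}$, so that $m!\,\theta\le1/m$. Let $D$ consist of a single player of weight $1$
  and, for each $0\le j\le J$, a pair of players of weight $2^j$. Its total weight is $2^{J+2}-1$. Scale $y$ to
  integer multiples of $2^{J+2}$ and use simple majority. The total weight is odd, so $v$ is constant-sum. For
  $S\subseteq M$ and $T\subseteq D$, the coalition $S\cup T$ wins exactly if $y(S)>\frac12$, or if $S$ is tight and
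  $T$ has a majority of the weight of $D$. This gives (a) and (b).

  Let $x\in\mathcal{P}(v)$. We claim that some majority $T$ of $D$ has $x(T)-x(D\setminus T)\le\theta$. Suppose
  not, and let $s_j$ be the total $x$-value of the single player and the pairs $0,\dots,j-1$. The single player
  together with one member of each pair is a majority. Averaging over the choices of these members gives
  $s_0>\theta$. Pair $j$ together with one member of each higher pair is also a majority, and averaging gives
  $s_{j+1}-s_j>s_j$. Thus $s_J>2^J\theta=1$, a contradiction.

  If $S\subseteq M$ is tight, then so is $M\setminus S$, and each of them wins together with $T$. Hence
  $|x(S)-\frac12x(M)|\le\theta/2$. So the vector $e$ with $e_i=x_i-x(M)y_i$ for $i\in M$ has $|e(S)|\le\theta/2$ for
  all tight $S$. By rigidity, $m$ tight coalitions have an invertible incidence matrix. Its determinant is a
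  non-zero integer, so Cramer's rule gives $|e_i|\le m!\,\theta\le1/m$.

  Choose $j\in M$ with $x_j\le1/m$, and a tight $S$ with $j\notin S$. Then $S\cup\{j\}$ wins, so
  $\frac12\le\frac12x(M)+\frac\theta2+\frac1m$. Therefore $x(D)\le3/m$, and $|x_i-y_i|\le|e_i|+x(D)\le4/m$.
\end{proof}

\begin{theorem}
  \label{thm_main}
  Let $\gamma=2^{-89}$. For every majoritarian power index $p$ and every fixed $\Delta\in(0,1]$, it is NP-hard to
  compute the power of the largest player with error at most $\gamma\Delta$. This holds for constant-sum weighted
  games given with relative weights at most $\Delta$.
\end{theorem}
\begin{proof}
  Put $k=\lceil4/\Delta\rceil$ and apply Lemma~\ref{lem_base} with the constant $h=32k/\delta$. The systems $(Q;w)$
  and $(Q+1;w)$ are equivalent if there is no solution, and rigid if there is one. Their relative quotas differ by
  $1/Y$, where $Y$ is the total weight. Normalize and apply Lemma~\ref{lem_amplify} repeatedly, until the
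  difference exceeds $\delta$. This takes at most $\log_2Y$ rounds. Each round adds a constant number of players
  and a constant number of bits per weight, so the total time is polynomial. We obtain normalized systems
  $(\rho_b;w^b)$ on a set $M$ with $|M|\ge h$ and $|\rho_0-\rho_1|>\delta$. They are still equivalent if there is
  no solution, and rigid if there is one.

  Add a player~$1$ of weight $2-\rho_b$, a player~$2$ of weight $\rho_b$, and $2k-3\ge k+1$ \emph{unit} players of
  weight $1$. The total weight is $2k$, and we take the quota $k$. Equivalence is preserved by
  Lemma~\ref{lem_extend}(a).

  Rigidity is preserved as well. Let $x$ be constant on the tight coalitions. Any $k$ unit players are tight, so we
  may assume that $x$ is zero on the unit players and that the constant is zero. Apply Lemma~\ref{lem_extend}(b),
  with $T$ consisting of $k-1$ unit players and $T'$ consisting of player~$1$ and $k-2$ unit players. It shows that
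  $x$ is zero on $M\cup\{1\}$. Since $T'\cup\{2\}$ is tight, also $x_2=0$.

  Now normalize both systems and apply Lemma~\ref{lem_ties}. We get constant-sum games $v^0$ and $v^1$. In both,
  player~$1$ is the unique largest player and has relative weight below $1/k\le\Delta$. If there is no solution,
  then $v^0=v^1$, and so $p_1(v^0)=p_1(v^1)$. If there is a solution, then $p(v^b)\in\mathcal{P}(v^b)$ gives
  $$
    |p_1(v^0)-p_1(v^1)|\ge\frac{|\rho_0-\rho_1|}{2k}-\frac8h>\frac{\delta}{4k}.
  $$
  Two estimates with error at most $\frac{\delta}{16k}$ therefore differ by more than $\frac{\delta}{8k}$ exactly
  if there is a solution. Finally, $k\le5/\Delta$ gives $\gamma\Delta\le\frac{\delta}{16k}$.
\end{proof}

The proof assumes nothing else about $p$, not even symmetry. The one assumption that it does make cannot be relaxed
by any constant.

\begin{proposition}
  \label{prop_sharp}
  For every rational $\eta\in(0,\frac12)$ there is a power index with an FPTAS for all players that gives at least
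  $\frac12-\eta$ to every winning coalition of every constant-sum weighted game.
\end{proposition}
\begin{proof}
  Let $p=p(v)$ be the unique distribution maximizing the strongly concave function
  $F(x)=\mu(x)-\eta\Vert x\Vert_2^2$. In a constant-sum game, $\mu(p)\ge F(p)\ge F(\bar w)\ge\frac12-\eta$.

  Given a distribution $x$ and $\theta>0$, round $x$ down to multiples of $\theta/n$. The knapsack dynamic program
  then finds a winning $S$ with $x(S)\le\mu(x)+\theta$. The vector $g=\mathbf{1}_S-2\eta x$ has
  $\Vert g\Vert_2^2\le n$ and satisfies $F(p)\le F(x)+\theta+g\cdot(p-x)$. Let $x'$ be the distribution nearest to
  $x+\frac\theta ng$ in the Euclidean norm. Then
  $$
    \Vert x'-p\Vert_2^2\le\Vert x-p\Vert_2^2-\frac{2\theta}{n}\Bigl(F(p)-F(x)-\frac32\theta\Bigr).
  $$
  Iterate this step $\lceil2n/\theta^2\rceil$ times. Squared distances between distributions are at most $2$, so
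  the average $\hat x$ of the points at which the steps start has $F(p)-F(\hat x)\le2\theta$. Strong concavity
  gives $\Vert\hat x-p\Vert_2^2\le2\theta/\eta$. Take $\theta=\eta\varepsilon^2/2$.
\end{proof}

\section{Conclusion}
\noindent
Following \cite{kurz_largest}, let $\alpha_p(n)$ be the largest value below $1$ that the index $p$ attains on games
with $n$ players. Theorems~\ref{thm_easy}, \ref{thm_pgi}, and~\ref{thm_main} cover all nine indices considered
there.

\begin{theorem}
  \label{thm_summary}
  Assume $\mathsf{P}\neq\mathsf{NP}$. For weighted games with weights in binary, additive approximation schemes for
  the power of the largest player exist as follows.
  \begin{center}
  \begin{tabular}{lccc}
    \hline
    index $p$ & $\lim_{n\to\infty}\alpha_p(n)$ & FPTAS & PTAS\\
    \hline
    $\SSI$, $\BZI$, $\Js$ & $1$ & yes & yes\\
    $\PGI$, $\DP$ & $1/2$ & no & yes\\
    $\Nuc$, $\MSRI$, $\AWI$, $\ARI$ & $1/2$ & no & no\\
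    \hline
  \end{tabular}
  \end{center}
\end{theorem}

The second column is due to Kurz. Its agreement with the third is a statement about these nine indices. A hole
alone does not imply hardness, as equal division among all players shows. The last row, however, has a general
reason. Under a majoritarian index, a player with more than half of the power in a constant-sum game wins alone,
which produces a hole on these games. By Theorem~\ref{thm_main} the same property excludes a PTAS unless
$\mathsf{P}=\mathsf{NP}$. So no other way of selecting canonical voting weights can avoid the difficulty.

Our reductions use exponentially large weights, and for the nucleolus large weights are necessary by
\cite{pashkovich}. We have not tried to optimize $\gamma$, whose present value has no practical meaning. It would be
interesting to find the exact error thresholds for $\MSRI$, $\AWI$, and $\ARI$, in analogy to the value $\frac14$ in
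Theorem~\ref{thm_nuc}, and the threshold for the nucleolus when only the largest player is considered.

\end{document}
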